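\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\F{{\mathcal F}}
\def\G{{\mathcal G}}
\def\Q{{\mathcal Q}}
\def\C{{\mathcal C}}
\def\Hk{{\mathcal H}_k}
\def\cN{{\mathcal N}}
\def\sP{{\mathscr P}}
\def\law{\overset{\mathcal L}{\longrightarrow}}
\def\qed{{\hfill $\square$ \bigskip}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\step}[1]{\medskip\noindent{\bf Step #1.}}

\begin{document}

\title{Entropy estimation at the parametric rate for linear processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a short memory linear process with unknown coefficients, whose innovations have a moment of order greater than one and a bounded density of Sobolev smoothness $s>0$. We show that the Shannon entropy of a finite-dimensional marginal has a $\sqrt n$-consistent and asymptotically normal estimator, however small $s$ is, provided that no innovation is a linear combination of the coordinates. The same holds for R\'enyi entropies of order greater than one. For the Shannon entropy and $s<1$ the proviso is necessary. In dimension one it excludes only independent observations, so the classical smoothness thresholds of entropy estimation are absent for all the other processes in this class.

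\vskip.2cm\noindent{\bf Keywords}: linear process, Shannon entropy, R\'enyi entropy, mutual information, quadratic functional, parametric rate
\end{abstract}

\section{Introduction}

Suppose that we observe $X_1,\dots,X_n$ from the linear process
\begin{equation}\label{X}
X_t=\sum_{i=0}^\infty a_i\varepsilon_{t-i},\qquad a_0\neq0,
\end{equation}
where the real coefficients $a_i$ and the density $g$ of the i.i.d.\ innovations $\varepsilon_i$ are unknown. To treat marginal and joint entropies together, fix an integer $p\ge0$ and a $d\times(p+1)$ matrix $B$ of rank $d$, and put
\begin{equation}\label{Y}
Y_t=B(X_t,\dots,X_{t-p})^\top=\sum_{j=0}^\infty b_j\varepsilon_{t-j},\qquad b_j\in\R^d.
\end{equation}
The basic example is $Y_t=X_t$, for which $b_j=a_j$. Let $f$ be the density of $Y_t$. We want to estimate
\[
T(f)=\int_{\R^d}\Psi(f(x))\,dx,
\]
where $\Psi$ is continuous on $[0,\infty)$ and twice continuously differentiable on $(0,\infty)$, $\Psi(0)=0$, and $u|\Psi''(u)|$ is bounded by a polynomial in $u$. The choice $\Psi(u)=-u\ln u$ gives the Shannon entropy $S(f)$. The choice $\Psi(u)=u^\vartheta$, $\vartheta>1$, leads to the R\'enyi entropy of order $\vartheta$.

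For independent data, the rate $\sqrt n$ requires a definite amount of smoothness. On the line, $\int f^2$ needs $1/4$ of a derivative \cite{br,gn}. In $\R^d$, the Shannon entropy needs at least $d$ derivatives \cite{hjww}. For linear processes, Sang, Sang and Xu \cite{ssx} and Xiong and Xu \cite{xx} studied the kernel estimator
\begin{equation}\label{U}
U_n(h_n)=\frac{2}{n(n-1)h_n}\sum_{1\le i<j\le n}K\Big(\frac{X_i-X_j}{h_n}\Big)
\end{equation}
of $\int f^2$, and their central limit theorems around $\int f^2$ stop at the same index $1/4$. In this paper we determine when such a threshold is really present. The starting point is the assumption in \cite{xx} that several coefficients are non-zero. A condition of this kind turns out to decide the question.

Write $\widehat u(\lambda)=\int e^{\iota\lambda\cdot x}u(x)\,dx$ with $\iota=\sqrt{-1}$, and let $\G(\alpha,s,R)$ be the set of probability densities $g$ on $\R$ such that
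\[
\|g\|_\infty+\int_\R|x|^\alpha g(x)\,dx+\int_\R|\lambda|^{2s}|\widehat g(\lambda)|^2\,d\lambda\le R.
\]
We can now state the main theorem.

\begin{theorem}\label{thm1}
There is an estimator $T_n$, which depends only on $X_1,\dots,X_n$, $B$ and $\Psi$, with the following property. Assume that
\begin{enumerate}
\item[{\bf (A1)}] for every non-zero $v\in\R^d$, at least two of the numbers $v\cdot b_j$, $j\ge0$, are non-zero,
\item[{\bf (A2)}] $\sum_{i=0}^\infty|a_i|^\gamma<\infty$ for some $\gamma\in(0,1]$,
\item[{\bf (A3)}] $g\in\G(\alpha,s,R)$ for some $\alpha>\max\{1,2\gamma\}$, $s>0$ and $R<\infty$.
\end{enumerate}
Then, with $\xi_t=\Psi'(f(Y_t))-\E\Psi'(f(Y_t))$,
\begin{equation}\label{lin}
T_n-T(f)=\frac1n\sum_{t=1}^n\xi_t+o_\P(n^{-1/2})
\end{equation}
and
\begin{equation}\label{clt}
\sqrt n\,[T_n-T(f)]\law N(0,\sigma^2),\qquad\sigma^2=\sum_{t\in\Z}\E[\xi_0\xi_t]\in[0,\infty).
\end{equation}
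For fixed coefficients, both \eqref{lin} and the bound $T_n-T(f)=O_\P(n^{-1/2})$ hold uniformly over $g\in\G(\alpha,s,R)$.
\end{theorem}

\noindent{\bf Remark}: (i) Let $A(z)=\sum_ia_iz^i$, and let $C_v$ be the polynomial with coefficient vector $B^\top v$. Then
\begin{equation}\label{gen}
\sum_{j=0}^\infty(v\cdot b_j)z^j=C_v(z)A(z),\qquad\text{and $C_v\neq0$ if $v\ne0$.}
\end{equation}
In particular the $b_j$ span $\R^d$, so $f$ exists. Assumption {\bf (A1)} fails exactly when some $v\cdot Y_t$ is a single innovation. In that case $1/A$ is a polynomial of degree at most $p$, that is, $X$ is an autoregression of order at most $p$. For $Y_t=X_t$, {\bf (A1)} says that $X$ is not i.i.d. If $X$ is not a finite autoregression, it holds for all $p$ and $B$.

(ii) The conditions on $g$ do not depend on $d$. We assume neither invertibility nor mixing, and $f$ is allowed to vanish.

(iii) The estimator $T_n$ maximizes a likelihood over a very long finite list and is not meant for computation. We make no claim that $\sigma^2$ is the smallest possible variance.

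\medskip
The next theorem shows that {\bf (A1)} is necessary, and that the bounds $1$ for $\alpha$ and $0$ for $s$ in {\bf (A3)} are sharp. The boundary case $\alpha=1$ is left open.

\begin{theorem}\label{thm2}
Let the coefficients be known and let $R$ be large enough. Then
\[
\liminf_{n\to\infty}\ \inf_{S_n}\ \sup_{g\in\G(\alpha,s,R)}\P\big(|S_n-S(f)|\ge\delta_n\big)\ge\frac12,
\]
where the infimum is over all estimators, in each of the following cases:
\begin{enumerate}
\item[(i)] {\bf (A2)} holds, {\bf (A1)} fails, $\alpha>1$, $0<s<1$, and $\delta_n=n^{-\kappa}$ with $\frac{s}{1+s}<\kappa<\frac12$;
\item[(ii)] $Y_t=X_t=\varepsilon_t+\varepsilon_{t-1}+\varepsilon_{t-2}$, $0<\alpha<1$, $s>0$, and $\delta_n=n^{-\kappa}$ with $\frac{\alpha}{1+\alpha}<\kappa<\frac12$;
\item[(iii)] $Y_t=X_t=\varepsilon_t+\varepsilon_{t-1}+\varepsilon_{t-2}$, $\alpha>0$, $s=0$, and $\delta_n$ is a sufficiently small positive constant.
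\end{enumerate}
\end{theorem}

For the quadratic functional of $X_t$, heavier tails are allowed and there is a simple estimator. Let $\phi_n(\lambda)=\frac1n\sum_{t=1}^ne^{\iota\lambda X_t}$, $r=\lceil\ln^2n\rceil$ and
\[
Q_n=\frac1{2\pi}\int_{|\lambda|\le e^r}|\phi_n(\lambda)|^2\,1_{\{|\phi_n(\lambda)|\ge r/\sqrt n\}}\,d\lambda.
\]

\begin{theorem}\label{thm3}
Let $Y_t=X_t$.
\begin{enumerate}
\item[(i)] Assume {\bf (A1)}, {\bf (A2)}, $1-|\widehat g(\lambda)|^2\le R|\lambda|^{2\gamma}$ for all $\lambda$, and $\int|\lambda|^{2s}|\widehat g(\lambda)|^2d\lambda\le R$ for some $s>0$. Then the conclusions of Theorem \ref{thm1} hold for $Q_n$ and $\Psi(u)=u^2$, with uniformity over these $g$.
\item[(ii)] Let $X_t=\varepsilon_t+\varepsilon_{t-1}+\varepsilon_{t-2}$, $\alpha>0$, $0<s<1/84$, and let $R$ be large. There is no integrable Lipschitz kernel $K$ and deterministic sequence $h_n>0$ for which $U_n(h_n)-\int f^2=O_\P(n^{-1/2})$ uniformly over $\G(\alpha,s,R)$.
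\end{enumerate}
\end{theorem}

Let us relate these theorems to earlier work. Every process in Theorem 1.1 of \cite{xx} satisfies the hypotheses of Theorem \ref{thm3}(i) with $s=\gamma$. For $\gamma\le1/4$, Corollary 1.2 of \cite{xx} gives the rate $n^{-3\gamma/(2\gamma+1)}$, and \cite{ssx} gives $n^{-4\gamma/(4\gamma+1)}$ under a stronger tail condition. We obtain a central limit theorem at the rate $n^{-1/2}$ for all $\gamma$, without knowing $\gamma$. Part (ii) shows that a finer analysis of \eqref{U} could not give Theorem \ref{thm3}(i). For the Shannon entropy of $X_t$, Fortune and Sang \cite{fs} proved consistency of a plug-in estimator when $g$ has two bounded derivatives and a finite variance. Young and Dunson \cite{yd} bounded the bias of a nearest neighbour estimator for mixing sequences. We know of no earlier central limit theorem for the Shannon entropy of a general linear process, even for smooth $g$. With independent data, the parametric rate is known for sufficiently regular densities \cite{bsy,hjww} and for convolutions with a known Gaussian law \cite{ggwp}.

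Several ideas in the proofs have precedents. That convolutions can be estimated unusually well goes back to Frees \cite{fr}. Schick and Wefelmeyer \cite{sw07} used residuals in this way to estimate the density of $X_t$ at the rate $\sqrt n$, for invertible processes whose innovations have four moments and a Lipschitz density. In \cite{sw08} they exploited the smoothness produced by infinitely many non-zero coefficients. Likelihood selection from a list follows Barron and Cover \cite{bc}, and moment matching for lower bounds is used as in \cite{hjww}. Cai and Low \cite{cl} showed that thresholding can beat quadratic estimators of a quadratic functional in Gaussian noise, and the thresholded empirical characteristic function is used for density estimation in \cite{add}.

The main difficulty here is that $f$ may be rough and may vanish. We need an approximation of $f$ whose $L^1$ error is polynomially \emph{smaller} than $n^{-1/2}$, and we find one in a list of logarithmic size $o(\sqrt n)$. If $A$ is not rational, this is possible because $f$ is infinitely differentiable. If $A$ is rational, one entry of a short list recovers the innovations almost exactly. Assumption {\bf (A1)} then yields the high frequencies of $f$ with the required accuracy, and the low frequencies are enumerated.

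Theorem \ref{thm1} has the following consequences.

\begin{corollary}\label{cor}
Assume {\bf (A2)} and {\bf (A3)}.
\begin{enumerate}
\item[(i)] If $X$ is not i.i.d., the Shannon entropy of $X_t$ and its R\'enyi entropies $\frac1{1-\vartheta}\ln\int f^\vartheta$, $\vartheta>1$, have $\sqrt n$-consistent and asymptotically normal estimators.
\item[(ii)] For $p\ge1$, so does the mutual information between $X_t$ and $X_{t-p}$, unless $X_t=\varphi X_{t-p}+a_0\varepsilon_t$ for some $\varphi\in\R$.
\item[(iii)] So does the conditional entropy of $X_t$ given $X_{t-1},\dots,X_{t-p}$, unless $X$ is an autoregression of order at most $p$.
\end{enumerate}
\end{corollary}

In the proofs, $c$ stands for a large constant and, in Section 2, $\kappa$ for a small positive one. They can differ between occurrences and may depend on the coefficients, $B$, $\Psi$, $\gamma$, $\alpha$, $s$ and $R$, but not on $n$ or $g$. We always take $n$ large. ``With high probability'' means with probability tending to one uniformly in $g$. We write $\jb{x}=(1+|x|^2)^{1/2}$, and $H^2(q)=\int(\sqrt q-\sqrt f)^2$ for a density $q$ on $\R^d$.

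\section{Proof of the main result}

We begin with two tools. Let $\F_t=\sigma(\varepsilon_i:i\le t)$ and $\sP_0\zeta=\E[\zeta|\F_0]-\E[\zeta|\F_{-1}]$. A prime on a function of the innovations means that $\varepsilon_0$ is replaced by an independent copy $\varepsilon_0'$. By Jensen's inequality, $\|\sP_0\zeta\|_2\le\|\zeta-\zeta'\|_2$. Let $\zeta_t$ be a fixed centered square integrable function of $(\varepsilon_t,\varepsilon_{t-1},\dots)$. Orthogonality of martingale differences gives
\begin{equation}\label{proj}
\Big\|\sum_{t=1}^n\zeta_t\Big\|_2\le\sqrt n\sum_{j=0}^\infty\|\sP_0\zeta_j\|_2.
\end{equation}
If $\zeta_t$ is real and the last series converges, Hannan's theorem \cite{ha,wu} states that $n^{-1/2}\sum_{t=1}^n\zeta_t$ converges in law to $N(0,\sum_{t\in\Z}\E[\zeta_0\zeta_t])$.

Next, for an integer $k\ge2$ put $\beta=\frac{k+1}{2k}\in(\frac12,1)$, and let $\Hk$ be the set of probability densities $u$ on $\R$ with
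\[
\|u\|_\infty\le k,\qquad\int\jb{x}^{2\beta}u(x)\,dx\le k,\qquad\|u(\cdot+h)-u\|_1\le k|h|^{1/k}\quad(h\in\R).
\]
We may assume $s\le1$. For $g\in\G(\alpha,s,R)$, $|h|\le1$ and $L\ge2$, the Plancherel formula and the Cauchy--Schwarz inequality give
\begin{equation}\label{mod}
\|g(\cdot+h)-g\|_1\le cL^{1/2}|h|^s+2\P(|\varepsilon_0|>L-1).
\end{equation}
Taking $L=2|h|^{-s}$, we see that $\G(\alpha,s,R)\subset\Hk$ for all large $k$. We shall also use the elementary bound
\begin{equation}\label{RL}
|\widehat u(\lambda)|\le\tfrac12\|u(\cdot+\pi/\lambda)-u\|_1,\qquad u\in L^1(\R).
\end{equation}

\noindent{\it Proof of Theorem \ref{thm1}.} We divide the argument into ten steps.

\step{1} We construct the estimator. Put
\[
r=\lceil\ln^2n\rceil,\quad N=\lfloor n/\ln n\rfloor,\quad\ell=e^{\sqrt{\ln n}},\quad\Gamma=e^{-r}\Z\cap[-n^2,n^2],\quad\C=[-n^2,n^2]^d.
\]
Note that $\ell$ grows faster than any power of $r$ and more slowly than any power of $n$, while $e^r$ grows faster than any power of $n$. Ties below are broken by a fixed rule.

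A \emph{guess} consists of an integer $k\in[2,r]$, numbers $\Phi_0,\dots,\Phi_k,\Theta_0,\dots,\Theta_k\in\Gamma$, numbers $W_t\in\Gamma$ for $1\le t\le k$ and $N<t\le N+k$, and vectors $\tilde b_0,\dots,\tilde b_{r-1}\in\Gamma^d$. There are at most $e^{cr^2}$ guesses. Given a guess, set $W_t=\sum_{i=0}^k\Phi_iX_{t-i}$ for $k<t\le N$, and let $(e_1,\dots,e_N)\in\Gamma^N$ minimize
\begin{equation}\label{LS}
\sum_{t=1}^{N+k}\Big(W_t-\sum_{i=0}^k\Theta_ie_{t-i}\Big)^2,\qquad\text{where $e_t=0$ for $t\notin[1,N]$.}
\end{equation}
Let $\mu_e$ be the empirical measure of $e_1,\dots,e_N$. For a signed measure or function $v$ define
\[
\|v\|_*=\sup_{\lambda\in\R}\Big|\int e^{\iota\lambda x}\jb{x}^\beta v(dx)\Big|,
\]
and let $\|v\|_\circ$ be the same supremum over $|\lambda|\le e^{r/4}$. Choose $\tilde g\in\Hk$ which minimizes $\|\tilde g-\mu_e\|_\circ$ up to $1/n$. For measurability, take the first suitable member of a fixed countable subset of $\Hk$ that is dense in $\Hk$ for the norm of $L^1(\jb{x}^\beta dx)$. The \emph{pilot} of the guess is the density of
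\[
\sum_{j<r}\tilde b_j\zeta_j+e^{-r/2}\zeta,
\]
where the $\zeta_j$ have density $\tilde g$, $\zeta$ is standard normal in $\R^d$, and all are independent. The zero function also counts as a pilot.

Now take any pilot $\tilde f$, any positive integer $m\le n$, and any union $D\subset\C$ of at most $\sqrt n/\ell$ cubes $x_0+[0,1/m)^d$ with $x_0\in m^{-1}\Z^d$. Take any function $P$ which on each of these cubes is a polynomial in $m(x-x_0)$ of degree at most $r$ with coefficients in $\Gamma$. Put
\[
q^0=\min\{(\tilde f+P)_+,r\}\,1_D+\frac{1_\C}{n(2n^2)^d}.
\]
The list $\Q$ consists of the uniform density on $\C$ and all densities $q^0/\int q^0$ with $\frac12\le\int q^0\le2$. It is $\F_N$-measurable, and
\begin{equation}\label{list}
\ln|\Q|\le r^c\sqrt n/\ell,\qquad n^{-2d-2}\le q\le2r\ \text{ on $\C$ for all }q\in\Q.
\end{equation}

Write $\P_nw=\frac1{n-2N}\sum_{t=2N+1}^nw(Y_t)$. If one of these $Y_t$ is outside $\C$, set $T_n=0$. Otherwise let $q_n$ maximize $\P_n\ln q$ over $\Q$, and define
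\begin{equation}\label{Tn}
T_n=\int_\C G(q_n)+\P_n\Psi'(q_n),\qquad G(u)=\Psi(u)-u\Psi'(u).
\end{equation}
For the Shannon entropy this is simply $T_n=-\max_{q\in\Q}\P_n\ln q$.

\step{2} We show that the law of $Y_t$ is concentrated on few unit cubes.

By {\bf (A3)} we can fix $0<\rho_0<\rho<\frac12$ with $\alpha\rho_0\ge\gamma$ and $\alpha\rho_0>1-\rho_0$. For a finite measure $\nu$ on $\R^d$ let $\cN(\nu)=\sum_Q\nu(Q)^\rho$, where $Q$ runs over the cubes $x+[0,1)^d$, $x\in\Z^d$. Subadditivity of $u\mapsto u^\rho$ gives
\begin{equation}\label{subm}
\cN(\nu_1*\nu_2)\le2^d\cN(\nu_1)\cN(\nu_2).
\end{equation}
We claim that, uniformly over all sets $J$ of indices,
\begin{equation}\label{cells}
\cN\Big(\text{law of }\sum_{j\in J}b_j\varepsilon_j\Big)\le c.
\end{equation}

For $j\in J$ write $|b_j|\varepsilon_j=K_j+V_j$, where the integer $K_j$ is obtained by rounding towards zero. Since $\sum_j|b_j|^\gamma<\infty$, almost surely only finitely many $K_j$ are non-zero. Moreover $V=\sum_j|V_j|$ satisfies $\E e^V\le\prod_j(1+2\E|V_j|)\le c$. By H\"older's inequality,
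\[
\sum_{i\ne0}\P(K_j=i)^{\rho_0}\le(\E|K_j|^\alpha)^{\rho_0}\Big(\sum_{i\ne0}|i|^{-\alpha\rho_0/(1-\rho_0)}\Big)^{1-\rho_0}\le c|b_j|^\gamma.
\]
Hence the probabilities $p_{\mathbf i}=\P((K_j)_j=\mathbf i)$ satisfy $\sum_{\mathbf i}p_{\mathbf i}^{\rho_0}\le\prod_j(1+c|b_j|^\gamma)\le c$. For an integer $l\ge0$, the event $\{(K_j)_j=\mathbf i,\ l\le V<l+1\}$ has probability at most $\min\{p_{\mathbf i},ce^{-l}\}$, and on it $\sum_{j\in J}b_j\varepsilon_j$ lies in a fixed ball of radius $l+1$. So the left side of \eqref{cells} is at most
\[
c\sum_{\mathbf i}\sum_{l\ge0}(l+1)^dp_{\mathbf i}^{\rho_0}e^{-(\rho-\rho_0)l}\le c.
\]

\step{3} We separate two cases and record the regularity available in each.

Fix $k$ with $\G(\alpha,s,R)\subset\Hk$, and $r_0$ such that $b_0,\dots,b_{r_0-1}$ span $\R^d$. For $m\ge r_0$ let $f_m$ be the density of $\sum_{j<m}b_j\varepsilon_j$. Each of $f_m$ and $f$ is the convolution of a probability measure with a fixed invertible linear image of $g^{\otimes d}$. Therefore, for $F=f_m$ or $F=f$,
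\begin{equation}\label{hol}
\|F\|_\infty\le c,\qquad\|F(\cdot+z)-F\|_1\le c|z|^{1/k}.
\end{equation}
This does not use {\bf (A1)}, and it remains true if $g$ is replaced by any member of $\Hk$.

\emph{The rational case.} Suppose that $\Phi^*A=\Theta^*$ for some non-zero real polynomials $\Phi^*,\Theta^*$. We enlarge $k$ so that it exceeds their degrees. As $A$ is bounded on the unit disc, it has no pole on the closed disc, and so $|b_j|\le ce^{-j/c}$.

\emph{The non-rational case.} Otherwise, by \eqref{gen}, for each $v\neq0$ infinitely many $v\cdot b_j$ are non-zero. Thus every tail of $(b_j)$ spans $\R^d$, and there are infinitely many disjoint sets of indices each of which gives a basis. By \eqref{RL}, each basis contributes a factor of modulus at most $c\jb{\lambda}^{-1/k}$ to $\widehat f(\lambda)=\prod_j\widehat g(\lambda\cdot b_j)$, with a constant depending on the basis. It follows that
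\begin{equation}\label{decay}
|\widehat f(\lambda)|\le c_L\jb{\lambda}^{-L}\quad\text{for every }L.
\end{equation}
For the same reason, after enlarging $r_0$, the derivatives of $f_m$ up to order $d+4$ are continuous and bounded by $c$ for all $m\ge r_0$. We claim that, for these $m$,
\begin{equation}\label{sqrt}
\big\|\sqrt{f_m}(\cdot+z)-\sqrt{f_m}\big\|_\infty+\big\|\sqrt{f_m}(\cdot+z)-\sqrt{f_m}\big\|_2\le c\min\{1,|z|\}.
\end{equation}

This is a local form of Glaeser's inequality \cite{gl}. Let $\mu(x)=\int_{|y-x|\le2}f_m(y)dy$, and let $|y-x|\le1$ and $0<h\le1$. On the ball of radius $h$ about $y$, $f_m$ is within $ch^{d+4}$ of its Taylor polynomial of degree $d+3$. Scaling and the equivalence of norms on polynomials give
\[
f_m(y)+\|\nabla^2f_m(y)\|\le c\big(h^{-d-2}\mu(x)+h^{d+2}\big).
\]
Optimizing in $h$ bounds the left side by $\Lambda(x)=c\mu(x)^{1/2}$. Taylor's formula in the direction $-\nabla f_m(x)$ now gives
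\[
0\le f_m(x)-t|\nabla f_m(x)|+\tfrac12t^2\Lambda(x),\qquad0\le t\le1.
\]
If $f_m(x)>0$, take $t=(f_m(x)/\Lambda(x))^{1/2}$; if $f_m(x)=0$, the gradient vanishes. In both cases $|\nabla f_m|^2\le4f_m\Lambda$. Thus $|\nabla\sqrt{f_m+\epsilon}|^2\le\Lambda$ for every $\epsilon>0$. Since $\Lambda\le c$, and $\int\Lambda\le c$ by \eqref{cells}, we obtain \eqref{sqrt} on letting $\epsilon\downarrow0$.

\step{4} We estimate the average of the conditional densities.

Let $Z_t=\sum_{j\ge r}b_j\varepsilon_{t-j}$. The conditional density of $Y_t$ given $\F_{t-r}$ is $f_r(\cdot-Z_t)$. Put
\[
\bar f(x)=\frac1{n-2N}\sum_{t=2N+1}^nf_r(x-Z_t),
\]
so that $\E\bar f=f$. We show that
\begin{equation}\label{fbar}
\E H^2(\bar f)\le cn^{-1/2-\kappa}.
\end{equation}
In the rational case, \eqref{hol} gives $\E H^2(\bar f)\le\E\|\bar f-f\|_1\le c\E|Z_0|^{1/k}\le ce^{-r/c}$.

Consider the non-rational case. For $j\ge r$ with $b_j\neq0$ define
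\[
\omega_j=\min\{1,|b_j(\varepsilon_0-\varepsilon_0')|^{2\gamma}\},\qquad h_j(x)=|b_j|^{-2\gamma}\E[\omega_jf_r(x-Z_j)].
\]
For the other $j$, $\sP_0f_r(x-Z_j)=0$. By \eqref{sqrt} and the symmetry between $\varepsilon_0$ and $\varepsilon_0'$,
\[
\|\sP_0f_r(x-Z_j)\|_2^2\le c\,\E\big[\omega_j\big(f_r(x-Z_j)+f_r(x-Z_j')\big)\big]\le c|b_j|^{2\gamma}h_j(x).
\]
So \eqref{proj} yields
\begin{equation}\label{var}
\big(\E|\bar f(x)-f(x)|^2\big)^{1/2}\le cn^{-1/2}\Sigma(x),\qquad\Sigma=\sum_j|b_j|^\gamma h_j^{1/2}.
\end{equation}

We need two bounds for $h_j$. First, H\"older's inequality with exponent $\alpha/(2\gamma)$ and $f_r\le c$ give $h_j\le cf^{1-2\gamma/\alpha}$. Second, $h_j$ is the density of the convolution of the law of $Y_j-b_j\varepsilon_0$ with the measure
\[
\nu_j(\cdot)=|b_j|^{-2\gamma}\E\big[\omega_j1_{\{b_j\varepsilon_0\in\,\cdot\,\}}\big].
\]
This measure is carried by a line through the origin, and
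\[
\int\jb{x}^\alpha\nu_j(dx)\le c|b_j|^{-2\gamma}\big(\E\omega_j+\E|b_j\varepsilon_0|^\alpha\big)\le c.
\]
For each $l$, the line meets at most $c$ unit cubes at distance between $l$ and $l+1$ from the origin. Since $\alpha\rho>1-\rho$, H\"older's inequality gives $\cN(\nu_j)\le c$. Jensen's inequality on each cube, \eqref{subm} and \eqref{cells} then show that $\int h_j^\rho\le c$.

Put $\eta=(1-2\gamma/\alpha)(\frac12-\rho)$. The first bound implies $\Sigma\le c$ and $\Sigma\le cf^\eta\sum_j|b_j|^\gamma h_j^\rho$. If $f(x)=0$, then $\bar f(x)=0$ almost surely. Elsewhere,
\[
\big(\sqrt{\bar f}-\sqrt f\big)^2\le\min\Big\{|\bar f-f|,\frac{|\bar f-f|^2}f\Big\}\le|\bar f-f|^{1+\eta}f^{-\eta}.
\]
By \eqref{var}, $\E H^2(\bar f)\le cn^{-(1+\eta)/2}\sum_j|b_j|^\gamma\int h_j^\rho$, and \eqref{fbar} follows.

\step{5} In the rational case, we show that with high probability some guess, with the integer $k$ of Step 3, satisfies
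\begin{equation}\label{good}
\max_{j<r}|\tilde b_j-b_j|\le ce^{-r},\qquad\|\tilde g-g\|_*\le cr^2n^{-1/2}.
\end{equation}

Let $\|\cdot\|$ be the $L^2$ norm for the uniform probability measure on the unit circle. For a polynomial it is the Euclidean norm of the coefficients. Every polynomial $\Pi$ of degree at most $N$ satisfies
\begin{equation}\label{inv}
\|\Pi\|\le cN^k\|\Theta^*\Pi\|.
\end{equation}
Indeed, $|\Pi|^2\le(N+1)\|\Pi\|^2$ on the circle. The points within distance $1/(4kN)$ of a root of $\Theta^*$ have measure at most $1/(4N)$, so they carry at most half of $\|\Pi\|^2$. At all other points $|\Theta^*|\ge N^{-k}/c$.

By Markov's inequality, outside an event of probability at most $cN/n$ we have $|X_t|\le n$ and $\jb{\varepsilon_t}^{2\beta}\le n$ for $1\le t\le N$. Assume this, and let $\varepsilon(z)=\sum_{t=1}^N\varepsilon_tz^t$. For $k<t\le N$, the coefficient of $z^t$ in $\Theta^*(z)\varepsilon(z)$ is $\sum_i\Phi_i^*X_{t-i}$. The remaining $2k$ coefficients are $O(n)$. Take the guess obtained by rounding these $2k$ numbers, the coefficients of $\Phi^*$ and $\Theta^*$, and the vectors $b_j$ to the grid $\Gamma$.

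Identify the sequences $W,\Theta,e$ with their generating polynomials. Then $\|W-\Theta^*\varepsilon\|\le n^ce^{-r}$, and $\|(\Theta-\Theta^*)e\|\le n^ce^{-r}$ for every $e\in\Gamma^N$. Comparing the minimizer in \eqref{LS} with the rounded innovations, we obtain $\|\Theta^*(e-\varepsilon)\|\le n^ce^{-r}$. By \eqref{inv},
\[
\max_{1\le t\le N}|e_t-\varepsilon_t|\le e^{-r/2}.
\]
Let $\mu_\varepsilon$ be the empirical measure of $\varepsilon_1,\dots,\varepsilon_N$. For $|\lambda|\le e^{r/4}$, the function $e^{\iota\lambda x}\jb{x}^\beta$ has Lipschitz constant at most $cne^{r/4}$ on $[-2n,2n]$. Hence $\|\mu_e-\mu_\varepsilon\|_\circ\le1/n$.

The variables $e^{\iota\lambda\varepsilon_t}\jb{\varepsilon_t}^\beta1_{\{\jb{\varepsilon_t}^{2\beta}\le n\}}$ are bounded by $\sqrt n$ and have second moment at most $k$. The truncation changes their mean by at most $k/\sqrt n$. By Bernstein's inequality, their average over $t\le N$ differs from its mean by more than $r^2/\sqrt n$ with probability at most $4\exp(-r^2N/(cn))\le4\exp(-r^{3/2}/c)$. They are $n^{3/2}$-Lipschitz in $\lambda$, and a grid of mesh $n^{-3}$ in $[-e^{r/4},e^{r/4}]$ has fewer than $e^r$ points. So $\|\mu_\varepsilon-g\|_\circ\le cr^2/\sqrt n$ with high probability. Since $g\in\Hk$,
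\[
\|\tilde g-g\|_\circ\le2\|\mu_e-g\|_\circ+1/n\le cr^2/\sqrt n.
\]

Finally, let $u\in\Hk$ and $u_\beta=\jb{\cdot}^\beta u$. For $|h|\le1$, the Cauchy--Schwarz inequality gives
\[
\|u_\beta(\cdot+h)-u_\beta\|_1\le|h|+c\|u(\cdot+h)-u\|_1^{1/2}\le c|h|^{1/(2k)}.
\]
By \eqref{RL}, $|\widehat{u_\beta}(\lambda)|\le1/n$ for $|\lambda|>e^{r/4}$. Applying this to $g$ and $\tilde g$ proves \eqref{good}.

\step{6} We prove a convolution inequality which turns the weak estimate \eqref{good} into an $L^1$ estimate.

Fix $\beta_0\in(\frac12,\beta)$. Let $y\in\R^d$, $\jb{\cdot}^\beta v\in L^1(\R)$ and
\begin{equation}\label{F}
F(x)=\int_\R v(t)\prod_{i=1}^du_i(x_i-ty_i)\,dt.
\end{equation}
We claim that
\begin{equation}\label{conv}
\|F\|_1\le c(1+|y|)^{1/2}\,\|v\|_*\prod_{i=1}^d\|\jb{\cdot}^{\beta_0}u_i\|_2.
\end{equation}

Let $(\chi_l)_{l\ge0}$ be a standard smooth dyadic partition of unity on $\R$. Thus $\chi_0$ is supported in $[-2,2]$, and $\chi_l=\chi(2^{-l}\cdot)$ for $l\ge1$ with $\chi$ supported in $\{\frac12\le|t|\le2\}$. The functions $2^{l\beta}\chi(t)\jb{2^lt}^{-\beta}$ are bounded in $C^2$, so the Fourier transform of $\chi_l\jb{\cdot}^{-\beta}$ has $L^1$ norm at most $c2^{-l\beta}$. Hence
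\[
\|\widehat{\chi_lv}\|_\infty\le c2^{-l\beta}\|v\|_*,\qquad\|\chi_lu_i\|_2\le c2^{-l\beta_0}\|\jb{\cdot}^{\beta_0}u_i\|_2.
\]
Consider the part of $F$ that comes from $\chi_lv$ and $\chi_{l_1}u_1,\dots,\chi_{l_d}u_d$. Its Fourier transform is $\widehat{\chi_lv}(\lambda\cdot y)\prod_i\widehat{\chi_{l_i}u_i}(\lambda_i)$, so its $L^2$ norm is at most $\|\widehat{\chi_lv}\|_\infty\prod_i\|\chi_{l_i}u_i\|_2$. It is supported in the sum of a segment of length $2^{l+2}|y|$ and a box with sides $2^{l_i+2}$. Cutting the segment into pieces of length at most one shows that this set has volume at most $c(1+|y|)2^{l+l_1+\dots+l_d}$. Now apply the Cauchy--Schwarz inequality and sum over $l,l_1,\dots,l_d$. The series converges because $\beta>\beta_0>\frac12$, and \eqref{conv} follows.

\step{7} We show that with high probability there is $q^*\in\Q$ with
\begin{equation}\label{oracle}
\|q^*-f\|_1\le cn^{-1/2-\kappa}.
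\end{equation}

Let $D$ be the union of the unit cubes $Q$ with $\int_Qf\ge1/n$. By \eqref{cells}, there are at most $cn^\rho$ of them and $\int_{D^c}f\le cn^{\rho-1}$. Since $\E|Y_0|\le c$, we have $D\subset\C$. Put $M=n^{(1/2-\rho)/(4d)}$. We first find a pilot $\tilde f$ and a real function $w$ such that
\begin{equation}\label{band}
\int_D|f-\tilde f-w|\le cn^{-1/2-\kappa},\qquad\operatorname{supp}\widehat w\subset\{|\lambda|\le cM\},\qquad\|\widehat w\|_\infty\le cr.
\end{equation}
In the non-rational case, take $\tilde f=0$ and $\widehat w=\widehat f\,1_{\{|\lambda|\le M\}}$, and use \eqref{decay}.

In the rational case, let $\tilde f$ be the pilot of a guess satisfying \eqref{good}. Let $\tilde f_r$ be defined as $f_r$, with $\tilde g$ in place of $g$ and with the true $b_j$. Because of the Gaussian term, replacing $\tilde b_j$ by $b_j$ changes the pilot by at most $cre^{-r/2}$ in $L^1$. By \eqref{hol}, removing the Gaussian term afterwards costs at most $ce^{-r/(2k)}$, and $\|f-f_r\|_1\le ce^{-r/c}$. It therefore suffices to approximate $f_r-\tilde f_r$.

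Changing the densities from $g$ to $\tilde g$ one at a time gives $f_r-\tilde f_r=\sum_{j<r}F_j$. Here $F_j$ is the convolution of the image of $v=g-\tilde g$ under $t\mapsto tb_j$ with the laws of $b_i\zeta_i$, for $i<r$ and $i\ne j$, where each $\zeta_i$ has density $g$ or $\tilde g$.

This is where {\bf (A1)} enters: for each $j$, the vectors $b_i$ with $i\neq j$ contain a basis. At most $d+1$ fixed bases serve all $j$, namely one basis and, for each of its indices, a basis avoiding that index. For large $n$ all their indices are less than $r$. In the coordinates of the basis chosen for $j$, the vector $b_j$ becomes a vector $y$ with $|y|\le c$. The function $F_j$ becomes the convolution of a probability measure with a function of the form \eqref{F}, where $u_i\in\{g,\tilde g\}$.

Let $\Upsilon$ be a real Schwartz function on $\R$ with integral one and Fourier transform supported in $[-1,1]$. Let $u^M$ be the convolution of $u$ with $M\Upsilon(M\cdot)$. For $u\in\Hk$,
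\[
\|\jb{\cdot}^\beta u\|_2+\|\jb{\cdot}^\beta u^M\|_2\le c,\qquad\|u-u^M\|_2^2\le c\|u-u^M\|_1\le cM^{-1/k}.
\]
By H\"older's inequality, $\|\jb{\cdot}^{\beta_0}(u-u^M)\|_2\le cM^{-\kappa}$. Let $F_j^M$ be obtained from $F_j$ by replacing each $u_i$ with $u_i^M$. Making these $d$ replacements one at a time and using \eqref{conv} and \eqref{good}, we get
\[
\|F_j-F_j^M\|_1\le cM^{-\kappa}r^2n^{-1/2}.
\]
The Fourier transform of $F_j^M$ is bounded by $c$ and vanishes for $|\lambda|>cM$. Thus $w=\sum_{j<r}F_j^M$ satisfies \eqref{band}.

In both cases, let $m=\lceil M^2\rceil$ and divide $D$ into cubes of side $1/m$. Their number is at most $cn^\rho M^{2d}\le\sqrt n/\ell$. By \eqref{band}, $\|\widehat w\|_1\le n$, so the partial derivatives of $w$ of order $i$ in the variable $m(x-x_0)$ are bounded by $n(c/M)^i$. On each small cube take the Taylor polynomial of $w$ of degree $r$ and round its coefficients to $\Gamma$. This gives an admissible $P$ with $|P-w|\le n^{-2}$ on $D$. Since $0\le f\le r$, the truncation in the definition of $q^0$ cannot increase the distance to $f$. Hence
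\[
\|q^0-f\|_1\le cn^{-1/2-\kappa}+cn^{\rho-1}+c/n.
\]
Normalization at most doubles this error, and \eqref{oracle} follows because $\rho<\frac12$.

\step{8} We prove a deviation bound which is uniform over $\Q$.

Let $L\ge1$ be a fixed power of $r$, and put $\epsilon_n=(n\ell)^{-1/2}$. Suppose that to each $q\in\Q$ we attach, in an $\F_N$-measurable way, a real function $w_q$ with $|w_q|\le L$ and $\int w_q^2f\le L^2H^2(q)$. We claim that with high probability
\begin{equation}\label{dev}
\Big|\P_nw_q-\int w_qf\Big|\le\frac12H^2(q)+\epsilon_n\qquad\text{for all }q\in\Q.
\end{equation}

Condition on $\F_N$, and let $\theta=1/(10L^2)$ and $w=w_q$. For $t>2N$ put $D_t=w(Y_t)-\E[w(Y_t)|\F_{t-r}]$. As $e^x\le1+x+x^2$ for $|x|\le1$,
\[
\E[e^{\pm\theta D_t}|\F_{t-r}]\le\exp\big(\theta^2\E[w^2(Y_t)|\F_{t-r}]\big).
\]
This gives two exponential supermartingales along each residue class modulo $r$. Apply Markov's inequality to each, take a union bound and add the $r$ classes. With probability at least $1-1/n$, for all $q$,
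\[
\Big|\P_nw-\int w\bar f\Big|\le\theta\int w^2\bar f+\frac{r\ln(2nr|\Q|)}{\theta(n-2N)}.
\]
Factoring $\bar f-f$ as a difference of squares, we also have
\[
\Big|\int w(\bar f-f)\Big|\le\theta\int w^2(\bar f+f)+\frac{H^2(\bar f)}{2\theta},\qquad\int w^2\bar f\le2\int w^2f+2L^2H^2(\bar f).
\]
By \eqref{list}, the left side of \eqref{dev} is therefore at most
\[
5\theta\int w^2f+r^c\Big(H^2(\bar f)+\frac1{\ell\sqrt n}\Big).
\]
The first term is at most $\frac12H^2(q)$. By \eqref{fbar}, the second is at most $\epsilon_n$ with high probability.

\step{9} We bound $H^2(q_n)$ and expand $T_n$.

Let $E=\{x\in\C:f(x)\ge n^{-2d-2}\}$. Then $\int_{E^c}f\le cn^{-2}$, so we may assume that $Y_t\in E$ for $2N<t\le n$. Put $w_q=1_E\ln(q/f)$. By \eqref{list} and \eqref{hol}, $|w_q|\le c\ln n\le r-4$. The inequality $x\coth(x/4)\le4+x$ for $x>0$, applied to $x=|w_q|$, gives
\begin{equation}\label{log}
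(\sqrt q+\sqrt f)\,|w_q|\le r\,|\sqrt q-\sqrt f|.
\end{equation}
Consequently $\int w_q^2f\le r^2H^2(q)$, so that Step 8 applies, and $\int|w_q|f\le r\|q-f\|_1$. Since $\ln u\le2(\sqrt u-1)$, we also have
\[
\int w_qf\le2\int_E(\sqrt{qf}-f)\le-H^2(q)+cn^{-2}.
\]
By the definition of $q_n$, \eqref{oracle} and \eqref{dev}, with high probability
\[
-2\epsilon_n\le\P_nw_{q^*}\le\P_nw_{q_n}\le-\tfrac12H^2(q_n)+2\epsilon_n.
\]
That is,
\begin{equation}\label{hell}
H^2(q_n)\le8\epsilon_n.
\end{equation}

On $(0,2r]$ we have $|G'(u)|=u|\Psi''(u)|\le r^c$. Also $\Psi'(u)=O(|\ln u|)$ as $u\downarrow0$, so $G$ extends continuously by $G(0)=0$, and $|G(u)|\le r^cu$ on $[0,2r]$. The functions $v_q=1_E(\Psi'(q)-\Psi'(f))$ satisfy $|v_q|\le r^c|w_q|$, so Step 8 applies to them as well. Using $T(f)=\int G(f)+\int f\Psi'(f)$ and writing $q=q_n$, we obtain from \eqref{Tn}
\[
T_n-T(f)-\frac1{n-2N}\sum_{t=2N+1}^n\xi_t=\mathrm I_1+\mathrm I_2+\mathrm I_3,
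\]
where
\[
\mathrm I_1=\P_nv_q-\int v_qf,\quad\mathrm I_2=\int_E\int_{f(x)}^{q(x)}(f(x)-u)\Psi''(u)\,du\,dx,\quad\mathrm I_3=\int_{E^c}\big(G(q)-G(f)\big).
\]
By \eqref{dev} and \eqref{hell}, $|\mathrm I_1|\le5\epsilon_n$. By \eqref{log},
\[
|\mathrm I_2|\le r^c\int|q-f|\,|w_q|\le r^cH^2(q).
\]
Since $q\le2f+2(\sqrt q-\sqrt f)^2$, we have $|\mathrm I_3|\le r^c(H^2(q)+n^{-2})$. Altogether, with high probability,
\begin{equation}\label{exp}
\Big|T_n-T(f)-\frac1{n-2N}\sum_{t=2N+1}^n\xi_t\Big|\le r^c\epsilon_n=o(n^{-1/2}).
\end{equation}

\step{10} We verify Hannan's condition
\begin{equation}\label{han}
\sum_{j=0}^\infty\|\sP_0\xi_j\|_2\le c.
\end{equation}

Let $\psi=\Psi'(f)$ on $\{f>0\}$ and $\psi=0$ elsewhere. As $f$ is bounded, $|\psi|\le c(1+|\ln f|)$. For $x,L>0$,
\[
\P(f(Y_0)\le e^{-x})\le\P(|Y_0|>L)+cL^de^{-x}.
\]
Taking $L=e^{x/(d+1)}$ shows that each moment of $\psi(Y_0)$ is bounded uniformly in $g$.

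For $j\ge r_0$, let $F$ be the conditional density of $Y_j$ given $\F_{j-r_0}$. Then $\sP_0\xi_j=\sP_0\int\psi F$. The densities $F$ and $F'$ are translates of $f_{r_0}$ whose shifts differ by $b_j(\varepsilon_0-\varepsilon_0')$. By the Cauchy--Schwarz inequality and symmetry,
\[
\|\sP_0\xi_j\|_2^2\le2\,\E\Big[\int\big(\sqrt F-\sqrt{F'}\big)^2\int\psi^2(F+F')\Big]=4\,\E\Big[\psi^2(Y_j)\int\big(\sqrt F-\sqrt{F'}\big)^2\Big].
\]
In the non-rational case, the last integral is at most $c|b_j(\varepsilon_0-\varepsilon_0')|^{2\gamma}$ by \eqref{sqrt}. H\"older's inequality and $\alpha>2\gamma$ then give $\|\sP_0\xi_j\|_2\le c|b_j|^\gamma$. In the rational case, the integral is at most $c|b_j(\varepsilon_0-\varepsilon_0')|^{1/k}$ by \eqref{hol}, and $\|\sP_0\xi_j\|_2\le ce^{-j/c}$. This proves \eqref{han}.

By \eqref{proj} and \eqref{han}, $\frac1n\sum_{t=1}^n\xi_t$ has $L^2$ norm at most $cn^{-1/2}$, and it differs from the average in \eqref{exp} by at most $c\sqrt N/n=o(n^{-1/2})$ in $L^2$. This gives \eqref{lin} and the uniform statements. Hannan's theorem gives \eqref{clt}. \qed

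\noindent{\it Proof of Corollary \ref{cor}.} Part (i) follows from Theorem \ref{thm1}, with the delta method applied to $\ln\max\{T_n,1/n\}$ for the R\'enyi entropies. The quantities in (ii) and (iii) are linear combinations of joint Shannon entropies. By \eqref{gen}, each vector involved satisfies {\bf (A1)} outside the stated exceptions. Both \eqref{lin} and \eqref{han} are preserved by linear combinations. \qed

\section{Proofs of Theorems \ref{thm2} and \ref{thm3}}

\noindent{\it Proof of Theorem \ref{thm2}.} In each case we use two priors on $g$ whose mixture laws for the data are at total variation distance $o(1)$. Every test between them has error probabilities with sum at least $1-o(1)$. An estimator violating the theorem would give a better test.

\step{1} We construct the priors for (i) and (ii).

Let $\vartheta=s$ in (i) and $\vartheta=\alpha$ in (ii). Choose $\eta\in(0,1)$ with $\vartheta/(1+\vartheta-\eta)<\kappa$ and an even integer $J>1/\eta$. Put
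\[
m=\lceil n^{1/(1+\vartheta-\eta)}\rceil,\qquad\mu=m^{-\vartheta}.
\]
Then $n\mu/m\le m^{-\eta}$ and $n^{-1/2}\le\delta_n=o(\mu)$. Let $h=1/m$ in (i) and $h=1$ in (ii). Fix a smooth density $g_0$ supported in $[0,\frac13]$, and let $g_l(x)=h^{-1}g_0(x/h-10m-l)$ for $l\ge1$. For $u\in(0,1)^m$ define
\[
g=(1-\mu)g_0+\mu\bar g,\qquad\bar g=\frac1m\sum_{i=1}^m\big(u_ig_{2i}+(1-u_i)g_{2i+1}\big).
\]
In (i), $g$ is bounded by $c$ and supported in $[0,13]$. The $L^2$ norms of $\bar g$ and its derivative are $O(1)$ and $O(m)$, so its Sobolev norm of order $s$ is $O(m^s)=O(1/\mu)$. In (ii), $g$ is a mixture of translates of $g_0$, and $\int|x|^\alpha g\le c(1+\mu m^\alpha)\le c$. In both cases $g\in\G(\alpha,s,R)$ for large $R$.

Under each prior the $u_i$ are i.i.d.\ and take the value $(j+1)/(J+2)$ with probability $2^{1-J}\binom Jj$. Here $j$ runs over the even integers of $[0,J]$ for the first prior and over the odd ones for the second. The difference of the two expectations of a function of $u_1$ is $2^{1-J}$ times its $J$th finite difference. Hence the moments of order less than $J$ agree. On the other hand, the expectations of
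\[
\mathsf h(u)=-u\ln u-(1-u)\ln(1-u)
\]
differ, because $\mathsf h^{(J)}<0$ on $(0,1)$. So $\bar{\mathsf h}=\frac1m\sum_i\mathsf h(u_i)$ converges in probability to two different constants under the two priors.

An innovation comes from the $i$th pair $g_{2i},g_{2i+1}$ with probability $\mu/m$, whatever $u$ is. Among $2n$ innovations, some pair is used at least $J$ times with probability at most $m(2n\mu/m)^J\le2^Jm^{1-\eta J}\to0$. Given any other assignment of the innovations to $g_0$ and to the pairs, their conditional mixture law involves only moments of the $u_i$ of order less than $J$. Thus the two mixture laws of $2n$ innovations are at total variation distance $o(1)$.

\step{2} We prove (ii). Here
\[
f=\sum_{j=0}^3\binom3j(1-\mu)^{3-j}\mu^j\,g_0^{*(3-j)}*\bar g^{*j},
\]
and the four terms have disjoint supports. The density with $j=1$ is a mixture of non-overlapping translates of $g_0^{*3}$. The densities with $j=2,3$ are bounded by $c$ and supported in intervals of length $O(m)$, so their entropies are $O(\ln m)$. Therefore
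\[
S(f)=s_n+3\mu(1-\mu)^2\,\bar{\mathsf h}+O(\mu^2\ln m),
\]
where $s_n$ does not depend on $u$. The two priors separate $S(f)$ by a multiple of $\mu$, and (ii) follows.

\step{3} We prove (i). By disjointness of supports, $S(g)-\mu\bar{\mathsf h}$ does not depend on $u$. So the priors separate $S(g)$ by a multiple of $\mu$.

Since {\bf (A1)} fails, $X$ is an autoregression of order at most $p$. The data are then a fixed function of $(X_1,\dots,X_{p+1})$ and the innovations $\varepsilon_{p+2},\dots,\varepsilon_n$, which are independent of that vector. By \eqref{hol}, with $B$ the identity, deleting the innovations of index at most $-n$ changes the law of $(X_1,\dots,X_{p+1})$ by $o(1)$ in total variation, uniformly in $u$. Hence the two mixture laws of the data are also at distance $o(1)$.

Let $\mathcal J$ be the non-empty set of $j$ for which there is $v_j\in\R^d$ with $v_j\cdot b_i=1_{\{i=j\}}$ for all $i$. The $v_j$ are linearly independent. Their span is complementary to the space $\mathcal V=\{v:v\cdot b_j=0\text{ for all }j\in\mathcal J\}$. Let $Y_t^\circ$ have the coordinates $v\cdot Y_t$, where $v$ runs over a basis of $\mathcal V$, and let $f^\circ$ be its density. Then $Y_t^\circ$ is independent of $(v_j\cdot Y_t)_{j\in\mathcal J}=(\varepsilon_{t-j})_{j\in\mathcal J}$, and so
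\[
S(f)=|\mathcal J|\,S(g)+S(f^\circ)+\text{a known constant}.
\]
The middle term is absent if $\mathcal V=\{0\}$. Otherwise $Y_t^\circ$ satisfies {\bf (A1)}. Indeed, if $v\in\mathcal V$ and $v\cdot b_i\ne0$ for exactly one $i$, then $i\in\mathcal J$, which is impossible. Our densities lie in a fixed class $\G(3,s,R')$, so Theorem \ref{thm1} estimates $S(f^\circ)$ with error $O_\P(n^{-1/2})=o_\P(\mu)$, uniformly in $u$. An estimator of $S(f)$ with error less than $\delta_n$ would thus give one of $S(g)$ with error $o_\P(\mu)$. This proves (i).

\step{4} We prove (iii). For an integer $m\ge1$ and $0\le\delta\le1$ let
\[
g^{m,\delta}(x)=(1+\delta\cos2\pi mx)\,1_{[0,1]}(x).
\]
Let $f^{m,\delta}$ be its threefold convolution, and let $f^0$ be that of the uniform density. The convolution of $e^{\iota\lambda x}1_{[0,1]}$ and $e^{\iota\lambda'x}1_{[0,1]}$ is bounded by $2/|\lambda-\lambda'|$. Expanding the cosine therefore gives, uniformly in $x\in[0,3]$,
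\begin{equation}\label{osc}
f^{m,\delta}(x)=f^0(x)\Big(1+\frac{\delta^3}4\cos2\pi mx\Big)+O(1/m).
\end{equation}
It follows that, as $m\to\infty$,
\[
S(f^{m,1})\to S(f^0)-\int_0^1\big(1+\tfrac14\cos2\pi x\big)\ln\big(1+\tfrac14\cos2\pi x\big)\,dx<S(f^0).
\]
Let the first prior be the point mass at the uniform density. Under the second, take $g=g^{m,1}$ with $m$ uniform on the integers in $(4^n,2\cdot4^n]$. By orthogonality of the cosines, the $\chi^2$ divergence between the two laws of $n+2$ innovations is $4^{-n}((3/2)^{n+2}-1)\to0$. This proves (iii). \qed

\noindent{\it Proof of Theorem \ref{thm3}.} The first two steps prove (i) and the third proves (ii).

\step{1} We decompose $\Delta=\phi_n-\phi$, where $\phi=\widehat f$.

Shifting the innovations changes none of $Q_n$, $\int f^2$ and $\xi_t$, so we may assume that they have median zero. The truncation inequality for the characteristic function $|\widehat g|^2$ of $\varepsilon_0-\varepsilon_0'$ then gives $\P(|\varepsilon_0|>x)\le cx^{-2\gamma}$. Thus $\E|X_0|^\gamma\le c$. By \eqref{mod} and \eqref{RL}, $\widehat g$ decays at a polynomial rate. As two coefficients are non-zero, the Cauchy--Schwarz inequality gives
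\begin{equation}\label{L1}
\int\jb{\lambda}^{2s}|\phi(\lambda)|\,d\lambda\le c.
\end{equation}

If only finitely many $a_i$ are non-zero, choose $r_0$ with $a_i=0$ for $i\ge r_0$. Otherwise choose $r_0$ with $\prod_{i<r_0}|\widehat g(a_i\lambda)|\le c\jb{\lambda}^{-2}$. In either case, for $j\ge r_0$,
\begin{equation}\label{pe}
\|\sP_0e^{\iota\lambda X_j}\|_2=\big(1-|\widehat g(a_j\lambda)|^2\big)^{1/2}\prod_{i<j}|\widehat g(a_i\lambda)|\le c|a_j|^\gamma\jb{\lambda}^{-1}.
\end{equation}
Write $\Delta=\Delta_1+\Delta_2$, where
\[
\Delta_1(\lambda)=\frac1n\sum_{t=1}^n\big(e^{\iota\lambda X_t}-\E[e^{\iota\lambda X_t}|\F_{t-r_0}]\big).
\]
By \eqref{proj} and \eqref{pe}, $\E\int|\Delta_2|^2\le c/n$. Put $\tau=r/\sqrt n$. Azuma's inequality along the residue classes modulo $r_0$ gives $\P(|\Delta_1(\lambda)|>\tau/8)\le ce^{-r^2/c}$ for each $\lambda$. Moreover, $\Delta_1$ is $\gamma$-H\"older with a constant of bounded expectation. A union bound over a grid of mesh $e^{-r}$ shows that, with high probability, $|\Delta_1|\le\tau/4$ on $[-e^r,e^r]$.

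\step{2} We estimate the remainder. By the Plancherel formula and Fourier inversion,
\[
Q_n-\int f^2-\frac1n\sum_{t=1}^n\xi_t=\frac1{2\pi}\int\mathcal R,\qquad\mathcal R=|\phi_n|^21_{\{|\phi_n|\ge\tau,\ |\lambda|\le e^r\}}-|\phi|^2-2\operatorname{Re}(\overline\phi\Delta).
\]
For $|\lambda|>e^r$ we have $|\mathcal R|\le5|\phi|$. For $|\lambda|\le e^r$,
\[
\mathcal R=|\Delta|^2-|\phi_n|^21_{\{|\phi_n|<\tau\}}.
\]
Work on the event from Step 1. If $|\Delta_2|>\tau/4$, then $|\mathcal R|\le20|\Delta_2|^2$. Otherwise $|\Delta|\le\tau/2$ and $|\mathcal R|\le\tau^2$. If in addition $|\phi|<\tau/2$, then $|\phi_n|<\tau$, and the definition of $\mathcal R$ gives $|\mathcal R|\le2\tau|\phi|$. Hence
\[
|\mathcal R|\le20|\Delta_2|^2+2\tau\min\{\tau,|\phi|\}\qquad\text{on }[-e^r,e^r].
\]
Splitting the integral at $|\lambda|=n^{1/4}$ and using \eqref{L1}, we get
\[
\int|\mathcal R|\le O_\P(1/n)+c\big(\tau^2n^{1/4}+\tau n^{-s/2}+e^{-2sr}\big)=o_\P(n^{-1/2}).
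\]
Finally, Fourier inversion, \eqref{L1} and \eqref{pe} give $\|\sP_0f(X_j)\|_2\le c|a_j|^\gamma$ for $j\ge r_0$. Now \eqref{proj} and Hannan's theorem complete the proof of (i).

\step{3} We prove (ii). Passing to a subsequence, we may assume that $h_n\le n^{-3}$ for all $n$ or that $h_n>n^{-3}$ for all $n$.

In the first case take uniform innovations on $[0,1]$. The differences $X_i-X_j$, $i\neq j$, have densities bounded by one. With high probability they all exceed $n^{-5/2}$ in absolute value. The contribution of such differences to $U_n(h_n)$ has expected absolute value at most $\int_{|u|>\sqrt n}|K(u)|du\to0$. So $U_n(h_n)\to0$ in probability, and the estimator is inconsistent.

In the second case let $m=n^7$ and $\delta=m^{-s}$. The uniform density and $g^{m,\delta}$ both belong to $\G(\alpha,s,R)$ for large $R$. They give the same mass to each interval $[i/m,(i+1)/m)$, so the two innovation sequences can be coupled to differ by at most $1/m$ in each term. The two values of $U_n(h_n)$ then differ by at most $c/(mh_n^2)\le c/n$. However, by \eqref{osc},
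\[
\int(f^{m,\delta})^2-\int(f^0)^2=\frac{n^{-42s}}{32}\int(f^0)^2+O(n^{-7}),
\]
and $42s<\frac12$. So the error cannot be $O_\P(n^{-1/2})$ under both laws. \qed

\end{document}
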